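# Almost a Needle in a Haystack: MAXSAT Instances on Which Elitist Evolution Strategies and Threshold Heuristics Hardly Beat Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Droste, Jansen, and Wegener (2000) asked for a non-artificial function that defeats the usual randomized search heuristics. For a MAXSAT instance with Horn clauses they obtained a lower bound of $\exp(\Omega(n^{1/2}))$. We construct instances for which the bound has the best possible exponent. The first has clauses of length at most 4. On it, every $(\mu+\lambda)$ evolution strategy with polynomial $\mu$ and $\lambda$, uniform parent selection, and non-adaptive mutation rates and restarts needs $2^n/\mathrm{poly}(n)$ evaluations. The second has clauses of length at most 3. It requires $2^{n-O(n^{9/10})}$ steps from every heuristic that mutates one current point, accepts by a fitness threshold, and never rejects an offspring of equal or higher fitness. Here thresholds and mutation strengths may be chosen adaptively, with full knowledge of the optimum. Mutation rates are at most $1/2$ in both results. The instances are explicit Horn formulas of polynomial size, with repeated clauses and without a promise of satisfiability.

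## 1 Introduction

Random search finds the optimum of any function on $\{0,1\}^n$ after at most $2^n$ evaluations on average. For a randomly placed needle in a haystack, no heuristic does much better. Droste, Jansen, and Wegener (2000) regard such examples as artificial and turn to MAXSAT. They study $\mathrm{COUNT}_n$, the number of satisfied clauses in a Horn formula of Papadimitriou (1994). Their bound on the success probability of simulated annealing and evolution strategies within $\exp(o(n^{1/2}))$ steps is $\exp(-\Omega(n^{1/2}))$.

However, $\mathrm{COUNT}_n$ is much easier than a needle. It increases with the number of ones as soon as there are $2n/3$ of them, so local search with restarts needs only $O(1.06^n)$ steps. One may suspect that short clauses always leave an exponential advantage of this kind. After all, the average fitness at a given distance from the optimum is a polynomial of bounded degree in that distance. We refute this suspicion for two classes of heuristics.

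Several later results are related.

- Wegener and Witt (2005) give a quadratic function on which the (1+1) EA needs exponential time with overwhelming probability.
- Sudholt (2008) and Sutton (2016) prove exponential or superpolynomial bounds for several heuristics on satisfiability instances.
- Chen, Mikulincer, Reichman, and Wein (2023) obtain bounds $\exp(n^{\Omega(1)})$ for approximating independent sets by simulated annealing, even with adaptive temperatures.
- Hirsch (2000) reaches the full exponent for greedy single-flip SAT procedures by insulating the satisfying assignment.

The first three do not exclude an exponential advantage over random search when restarts are allowed. The last does not concern populations or multi-bit mutations. To our knowledge, no bound $2^{n-o(n)}$ for clauses of bounded length has been published for the classes considered here.

Section 2 describes the two classes. Our functions hide the optimum in a large set defined by balance conditions, and Section 3 shows that steering the balance does not help to locate it. Only inside this set does the fitness point towards the optimum. We make sure that a heuristic leaves the set, for a better plateau, before it can use this hint. Section 4 does so for populations and Section 5 for adaptive heuristics with one current point. Section 6 states what remains open.

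## 2 Two Scenarios for Mutation-Based Search

All functions are to be maximized. *Standard mutation* with rate $p\le 1/2$ flips each bit independently with probability $p$. An *$r$-step mutation* flips $r$ positions one after another, each chosen uniformly and independently.

For $p<1/2$, standard mutation is an $r$-step mutation where $r$ is Poisson distributed with mean $-(n/2)\ln(1-2p)$. We always use this representation. Our estimates are uniform in $p$ and extend to $p=1/2$ by continuity.

**Scenario 1 ($(\mu+\lambda)$ Evolution Strategies).** *The initial population consists of $\mu$ independent uniform points. Each generation creates $\lambda$ independent offspring by standard mutation of a uniformly chosen parent. The rate for each offspring is drawn from a distribution on $[0,1/2]$ which may depend on the number of the generation, but not on the run. The best $\mu$ among parents and offspring survive. Ties are broken uniformly at random, possibly after giving priority to offspring. Restarts are allowed at times fixed in advance.*

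**Scenario 2 (Threshold Heuristics).** *The initial point is uniform. At the current point $x$, the heuristic chooses a threshold $\theta\le f(x)$ and either a number $r$ or a rate $p\le 1/2$. This choice may depend on $f$, on all earlier search points, and on random bits. Then $x$ is mutated accordingly, and the offspring $y$ replaces $x$ iff $f(y)\ge\theta$.*

The choice $\theta=f(x)$ gives the (1+1) EA with any self-adjusting or heavy-tailed mutation rate up to $1/2$. Simulated annealing at temperature $T$ uses $\theta=f(x)+T\ln U$, with $U$ uniform in $(0,1)$. Threshold accepting is also covered. A restart is the choice $p=1/2$, $\theta=-\infty$.

Both scenarios contain random search, so $2^n$ is the limit for a lower bound.

The condition $\theta\le f(x)$ cannot be dropped. Let $\delta<1/2$ have binary entropy $1/2$. Without the condition, a heuristic could restart until it is within distance $\delta n$ of the optimum, then mutate with rate $\delta$ and accept only an optimal point. This takes $2^{n/2}\mathrm{poly}(n)$ steps on every function.

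## 3 Potential Functions for a Block

A *block* consists of $2k$ bits, split into two halves of size $k$. Let $a$ and $b$ be the numbers of zeros in the halves. We define

$$v=a-b,\qquad D=k-a-b,\qquad m=k+v=D+2a,\qquad m'=k-v=D+2b.$$

We call $v$ the *type* of the block. A flip has direction *up* if it raises $v$ and *down* otherwise. There are $m'$ positions with direction up and $m$ with direction down.

Suppose that the string is partitioned into blocks. The *pattern* of an $r$-step mutation lists the block and the direction of each flip. Its distribution depends only on the initial types, and it determines the final types. Given the pattern, each flip is uniform among the positions of the prescribed block and direction, and the blocks evolve independently.

Let

$$\rho(a,b)=\binom{2k}{k+v}\Big/\left(\binom ka\binom kb\right).$$

Then $1/\rho(a,b)$ is the probability of $(a,b)$ for a uniform block of type $v$. Hence the mean of $\rho$ over the blocks of any one type is at most $k+1$. Moreover, $1\le\rho\le4^k$ and $\rho(0,0)\ge 4^k/(2k+1)$. We write $\rho'$ for the value after one flip, and likewise for other functions of the block.

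**Lemma 1.** *Let $D\ge1$.*

1. *$\rho(a+1,b+1)\le\rho(a,b)$.*
2. *$\ln\rho\le\ln(k+1)+3D^2(1/m+1/m')\le\ln(k+1)+6D$.*
3. *Let $0<\varepsilon\le1/2$ and $\delta=\frac D2\left(\frac1{m'}+\frac1{m+2}\right)$. A uniform up flip satisfies*
$$E\big[(\rho')^{1-\varepsilon}\big]\le\rho^{1-\varepsilon}\exp(1/m-\varepsilon\delta^2).$$
*The same holds for a down flip with $m$ and $m'$ exchanged.*

**Proof.** We have

$$\frac{\rho(a+l,b+l)}{\rho(a+l+1,b+l+1)}=\frac{a+D-l}{a+l+1}\cdot\frac{b+D-l}{b+l+1}.$$

This proves the first claim. It also shows that $(a+i,b+i)$ with $i=\lfloor D/2\rfloor$ is a most likely pair of type $v$, so that $\rho(a+i,b+i)\le k+1$.

The product of the first factors over $0\le l<i$ is at most $\binom Di\le2^D$. It is also at most $\exp(D^2/(a+1))$. Using the first bound for $a\le D$ and the second for $a>D$, it is at most $\exp(3D^2/m)$. The second factors give $\exp(3D^2/m')$ in the same way. Since $m,m'\ge D$, the second claim follows.

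For the third claim let

$$\alpha=\frac{k-a}{m'}=\frac12+\frac D{2m'},\qquad q=\frac{a+1}{m+2}=\frac12-\frac D{2(m+2)},\qquad\kappa=\frac{m+2}{m+1}.$$

With probability $\alpha$, an up flip raises $a$ and multiplies $\rho$ by $\kappa q/\alpha$. Otherwise it lowers $b$ and multiplies $\rho$ by $\kappa(1-q)/(1-\alpha)$. By Jensen's inequality for $z\mapsto z^{2\varepsilon}$,

$$E\big[(\rho'/\rho)^{1-\varepsilon}\big]\le\kappa\left(\alpha^\varepsilon q^{1-\varepsilon}+(1-\alpha)^\varepsilon(1-q)^{1-\varepsilon}\right)\le\kappa\left(\sqrt{\alpha q}+\sqrt{(1-\alpha)(1-q)}\right)^{2\varepsilon}.$$

The square of the last bracket is at most $1-(\alpha-q)^2=1-\delta^2$, and $\kappa\le e^{1/m}$. □

Let $B\ge k+1$. We call $\psi(a,b)$ a *$(\gamma,B)$-potential* if it has the following properties:

- $0\le\psi\le\rho$, $\psi(a,b)=\psi(b,a)$, and $\psi=0$ for $D\le0$;
- for fixed $v$, $\psi$ is non-increasing in $a+b$;
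- a uniform flip of either available direction satisfies $E[\psi']\le(1-\gamma)\psi+\gamma B$.

If a pattern assigns $i$ flips to the block, the last property gives

$$E[\psi(\text{after})\mid\text{pattern}]\le(1-\gamma)^i\,\psi(\text{before})+\big(1-(1-\gamma)^i\big)B.\tag{1}$$

**Lemma 2.** *Let $k$ be sufficiently large.*

*(a) For $\varepsilon=k^{-1/6}$ there is an $(\varepsilon^3/16,B)$-potential with $B=2^{O(\varepsilon k)}$ and $\psi(0,0)\ge2^{2k-O(\varepsilon k)}$.*

*(b) There is a $(1/(4k),B)$-potential with $B=k^{O(1)}$ and $\psi(0,0)\ge4^k/k^{O(1)}$.*

**Proof.** In both constructions, monotonicity follows from Lemma 1.1. By symmetry it suffices to consider up flips.

(a) Let $\psi=\rho^{1-\varepsilon}$ if $D\ge\varepsilon k$, and $\psi=0$ otherwise. In the first case $m\ge\varepsilon k$ and $\delta\ge D/(k+1)\ge\varepsilon/2$. The factor in Lemma 1.3 is then at most $\exp(1/(\varepsilon k)-\varepsilon^3/4)\le1-\varepsilon^3/16$. In the second case $\psi'\le(k+1)e^{6(\varepsilon k+1)}$ by Lemma 1.2.

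(b) We mix the exponents. Let $c=500$ and $Z=(k+1)^8$. If $D\ge1$ and $\rho\ge Z$, let

$$\psi=\int_0^{1/2}\varepsilon^{c-1}\rho^{1-\varepsilon}\,d\varepsilon .$$

Otherwise let $\psi=0$.

First assume $\psi>0$, and put $\ell=\ln\rho$. The integral over $(0,\infty)$ equals $I=\rho\,\Gamma(c)/\ell^c$. Its part beyond $1/2$ is at most $2^ce^{-\ell/4}I$. Therefore $\psi\ge(1-O(k^{-2}))I$, which also gives the bound on $\psi(0,0)$.

Lemma 1.2 implies $\ell\le6D^2(1/m+1/m')$. Since $m+2\le3m$, we have $\delta\ge(D/6)(1/m+1/m')$, and so $\delta^2\ge\ell/(216m)$. Integrating Lemma 1.3 yields

$$E[\psi']\le e^{1/m}\left(1+\frac1{216m}\right)^{-c}I\le e^{-1/m}I\le\left(1-\frac1{4k}\right)\psi,$$

where the last step uses $m\le2k$.

Now assume $\psi=0$. If $D\le0$, then $\psi'=0$ by Lemma 1.2. Otherwise $\rho<Z$. The factors computed in the proof of Lemma 1.3 are at most $4k$, so $\psi'\le4kZ$. Hence $B=16k^2Z$ works. □

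## 4 A Polynomial of Degree 4 Which Is Hard for Elitist Evolution Strategies

Let $n=2k$ and regard the whole string as one block. Let $s$ be the number of zeros of $x$ and let $v$ be its type. We define

$$g_n(x)=(v^2-1)(s-1-nv^2).$$

We call $|v|$ the *level* of $x$.

- On level 0 the number $s$ is even and $g_n=1-s$.
- On level 1 we have $g_n=0$.
- On the levels $2,3,\dots$ we have $g_n<-n$. Each of these levels is entirely better than the next, and within each of them $g_n$ increases with $s$.

Thus $1^n$ is the unique optimum, and only comparisons within level 0 point towards it. The next lemma shows that level 0 is hard to stay on.

**Lemma 3.** *Let $k\ge15$, let $x$ have level at most 1, and let $y$ result from standard mutation with a fixed or random rate. Let $\pi(x)$ be the probability that $y$ has level 1, and let $\pi_1$ be the value of $\pi$ on level 1. Then*

$$\mathrm{Prob}(v(y)=0,\ r\ge1)\le\tfrac45\,\pi(x)\qquad\text{and}\qquad\mathrm{Prob}(|v(y)|\le1)\le4\pi_1.$$

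**Proof.** By linearity we may fix the rate $p$. For $N\in\{k,k+1\}$ let $p_i$ be the probabilities of $\mathrm{Bin}(N,p)$. For $1\le i<N$,

$$p_{i-1}p_{i+1}=\frac{i(N-i)}{(i+1)(N-i+1)}\,p_i^2\ge\frac49\,p_i^2 .$$

Also $p_{N-1}\ge Np_N$. Hence $p_i\le\frac34(p_{i-1}+p_{i+1})$ for all $i\ge1$.

We may assume $v=v(x)\in\{0,1\}$. Then $v(y)=v+X-Y$ with independent $X\sim\mathrm{Bin}(k-v,p)$ and $Y\sim\mathrm{Bin}(k+v,p)$. The event that $v(y)=0$ and $y\ne x$ means $Y=X+v\ge1$. Conditioning on $X$ shows that its probability is at most $\frac34\pi(x)$.

Given $v(y)=0$, $r\ge1$, and the first $r-1$ flips, the last flip is uniform among $k+1$ positions. At most one of them gives $y=x$. The first inequality follows from $\frac34(1+1/k)\le\frac45$.

For $v=1$ the second inequality is now clear. Let $v=0$. Mutation is symmetric, and level 1 has at most twice as many points as level 0. Hence $\pi(x)\le2\cdot\frac34\pi_1$. Moreover $\mathrm{Prob}(y=x)=(1-p)^n\le\pi_1$. The total is at most $(1+\frac74\cdot\frac32)\pi_1\le4\pi_1$. □

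**Theorem 1.** *There is a constant $c$ such that, for all sufficiently large even $n$, every strategy of Scenario 1 finds the optimum of $g_n$ within $t$ evaluations with probability at most*

$$t\cdot\big(n(\mu+\lambda)\big)^c\cdot2^{-n}.$$

**Proof.** The bound is linear in $t$, so it suffices to consider one run without restarts. We lower the fitness of $1^n$ to $-1/2$. This changes nothing before $1^n$ is first created. The levels are now ranked $1,0,2,3,\dots$ from best to worst.

Let $\psi$ be the potential of Lemma 2(b). We show that, at every fixed time, the population average of $\psi$ has expectation $O((\mu+\lambda)^{31}B)$. By (1), the same bound then holds for each offspring. Since $\psi(1^n)\ge2^n/n^{O(1)}$, Markov's inequality and a union bound prove the theorem.

Let $\chi=\psi+10B$. By (1), an offspring $y$ of $x$ satisfies

$$E[\chi(y)\mid\text{pattern}]\le1.1\,\chi(x).\tag{2}$$

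Let $H$ be the maximum and $S$ the sum of $\chi$ over the population. Let $P$ be the number of individuals on level 1. We divide the run into four phases, some of which may be empty. All phases are cut off at the fixed time under consideration.

*Phase 1: some individual has level at least 2.* The *record* of the run lists the initial levels and, for each offspring, the level of its parent and the levels after each of its flips. The record determines how many individuals are on each level. These numbers in turn determine the distribution of the next generation's record.

Consequently, revealing the next part of the record does not change the conditional distribution of the current population. Given that part, each parent is uniform among the individuals of the recorded level, and (1) applies to its mutation.

We claim that, given the record, the average of $\psi$ on each occupied level has expectation at most $B$. This holds initially, because $\psi\le\rho$. If it holds for the parents, then by (1) each offspring has conditional expectation at most $B$.

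As long as the phase continues, selection keeps all individuals of levels 0 and 1. On any other level it keeps those with the largest $s$, and hence with the smallest $\psi$. This cannot raise the average on that level, and the claim follows.

The end of the phase is a stopping time for the record. The population at this time is a subset of $\mu+\lambda$ individuals whose $\psi$-values have a conditional expected sum of at most $(\mu+\lambda)B$. Therefore $E[H]\le11(\mu+\lambda)B$ at the end of Phase 1.

From now on all individuals have level 0 or 1. Let $\pi$ be the population average of $\pi(x)$. The number $N$ of offspring on level 1 has distribution $\mathrm{Bin}(\lambda,\pi)$. In the one-generation estimates below we condition on the current population, and primes refer to the next one.

*Phase 2: $P<\min\{20,\mu\}$.* The new maximum $H'$ is at most $H$ plus the sum of $\chi$ over the offspring with $r\ge1$ and level at most 1. By Lemma 3 and (2),

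$$E[H';N=0]\le H\left((1-\pi)^\lambda+0.9\,\lambda\pi(1-\pi)^{\lambda-1}\right)\le H\big(1-0.1\,\mathrm{Prob}(N\ge1)\big).$$

Since $\pi\le\mathrm{Prob}(N\ge1)$, we also have

$$E[H';N\ge1]\le H\big(\mathrm{Prob}(N\ge1)+2\lambda\pi\big)\le3\lambda H\,\mathrm{Prob}(N\ge1).$$

If $N\ge1$, then $P$ increases. Hence $H\cdot(30\lambda)^{-\min\{P,20\}}$ is a supermartingale. By optional stopping, this phase multiplies $E[H]$ by at most $(30\lambda)^{20}$.

*Phase 3: $20\le P<\mu$.* We have $\pi\ge P\pi_1/\mu$. By Lemma 3 and (2), each offspring $y$ satisfies

$$E[\chi(y);|v(y)|\le1]\le4.4\,\pi_1S/\mu\le5\pi S/P.$$

The number $N^*$ of other offspring on level 1 is independent of $y$ and has distribution $\mathrm{Bin}(\lambda-1,\pi)$. Using the identity $\lambda\pi E[h(N^*)]=E[N\,h(N-1)]$, we obtain

$$E\left[\frac{S'}{(P+N)^{10}}\right]\le S\cdot E\left[\frac1{(P+N)^{10}}+\frac{5N/P}{(P+N-1)^{10}}\right]\le S\cdot E\left[\frac{1+10N/P}{(P+N)^{10}}\right]\le\frac S{P^{10}}.$$

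The second step uses $(1+1/20)^{10}\le2$. While the phase continues, $P+N$ is the new value of $P$. At its end, $P+N\le\mu+\lambda$. Hence this phase multiplies $E[S]$ by at most $(\mu+\lambda)^{10}$. Since $S\le\mu H$, we arrive at $E[S/\mu]=O((\mu+\lambda)^{31}B)$.

*Phase 4: $P=\mu$.* We condition on the population at the start of the phase and repeat the argument of Phase 1. The role of $B$ is played by the initial value of $S/\mu$, which is at least $B$.

All survivors have level 1 and equal fitness. Selection among the individuals of this level ignores their bit strings and treats the parents symmetrically. So the expected new average of $\psi$ is a convex combination of the expected old average and the expectations for the offspring. It therefore never exceeds the initial value of $S/\mu$. □

## 5 A Polynomial of Degree 3 Which Is Hard for All Threshold Heuristics

An elitist strategy passes through level 0 only once, whereas a threshold heuristic can return again and again. The advantage it gains per step must therefore tend to zero. We achieve this by using many blocks.

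Let $M=2\lceil k^{2/3}\rceil$ and $n=2kM$. We split the string into $M$ blocks. Its *type* is now the vector $v=(v_1,\dots,v_M)$, and $s$ is again the total number of zeros. The blocks form two *sides* of $M/2$ blocks each. Let $V$ and $V'$ be the sums of the $v_j$ on the two sides. We define

$$A=\tfrac12\Big(\sum_jv_j^2+(V-V')^2\Big),\qquad Q_1=\tfrac12\sum_jv_j(v_j-1),$$

$$Q_2=(V-V')^2+V(V-1)+V'(V'-1),\qquad Q=n^2Q_1+Q_2,$$

and

$$f_n(x)=(A-1)(s-1)-n^3Q.$$

The numbers $A$, $Q_1$, and $Q_2$ are non-negative integers. We have $|(A-1)(s-1)|\le n^3/4$, $Q_1\le n^2/4$, and $Q_2<n^2$. The *plateau* is the set of points of type $e_i+e_j$, where $e_i$ and $e_j$ are unit vectors for blocks on different sides. The following properties are immediate from the definitions.

- **(F1)** A smaller value of $Q_1$ implies a smaller value of $Q$, and this implies a larger value of $f_n$.
- **(F2)** We have $Q=0$ exactly on type 0, where $f_n=1-s$, and on the plateau, where $f_n=0$. Elsewhere $f_n<-n$. Hence $1^n$ is the unique optimum.
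- **(F3)** For fixed $v\ne0$, $f_n$ is non-decreasing in $s$, because $A\ge1$.
- **(F4)** We have $Q=1$ exactly on the types $e_j$, and there $f_n=-n^3$.
- **(F5)** If $v\in\{0,1\}^M$ and $Q>0$, then lowering an entry 1 on a side with maximal sum lowers $Q$.

Fix $x\ne1^n$, $r\ge1$, and $\theta\le f_n(x)$. Let $y$ be the result of an $r$-step mutation of $x$. We say that $\theta$ *cuts* if some point of type 0 has fitness below $\theta$. In this case $Q(x)=0$, and the accepted points are the plateau and a part of type 0.

Let $G$ be the plateau if $\theta$ cuts, and the set of all accepted points otherwise. In both cases $G$ has the following properties.

- **(G1)** If $z\in G$ and $Q(z')<Q(z)$, then $z'\in G$.
- **(G2)** If $z\in G$, $v(z')=v(z)$, and $s(z')\ge s(z)$, then $z'\in G$.
- **(G3)** $G$ contains the plateau and all points $z$ with $Q(z)<Q(x)$. It contains $x$ if $v(x)\ne0$.

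We first show that the plateau is much more likely than type 0.

**Lemma 4.** *Let $Q(x)=0$, let $J$ be a set of blocks, and let $T$ be the event that the mutation touches a block of $J$. Then*

$$\mathrm{Prob}(y\text{ is on the plateau and }T)\ge\frac{|J|-2}8\,\mathrm{Prob}(v(y)=0).$$

**Proof.** At least $|J|-2$ blocks $j\in J$ have $v_j(x)=0$. For such a block let $E_j$ be the event that $y$ is on the plateau and $v_j(y)=1$. It implies $T$, and at most two of these events occur together. So it suffices to prove $\mathrm{Prob}(E_j)\ge\mathrm{Prob}(v(y)=0)/4$.

Let $v(x)=0$. After $r-1$ flips, all $2M$ types $\pm e_i$ have the same probability $z$. Therefore $\mathrm{Prob}(v(y)=0)=2Mz(k+1)/n$. For each of the $M/2$ blocks $i$ opposite to $j$, the type $e_i+e_j$ can be reached from $e_i$ and from $e_j$. Hence $\mathrm{Prob}(E_j)\ge Mzk/n$, which is enough.

Now let $v(x)=e_h+e_i$, where $i$ is opposite to $j$. Let $R^l(u,u')$ be the probability that $l$ uniform flips within a block take its type from $u$ to $u'$. Reversibility gives $R^l(0,1)=\frac k{k+1}R^l(1,0)$. For $l\ge1$, symmetry gives $R^l(0,0)=R^{l-1}(1,0)\le2R^l(1,1)$. Thus, for all $l,l'\ge0$,

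$$R^{l'}(1,1)\,R^l(0,1)\ge\tfrac14\,R^l(1,0)\,R^{l'}(0,0).$$

We condition on the numbers of flips in all blocks. Their joint distribution is invariant under exchanging the numbers for $i$ and $j$. Summing the last inequality therefore gives $\mathrm{Prob}(v(y)=e_i+e_j)\ge\mathrm{Prob}(v(y)=0)/4$. □

Many blocks create a new danger. A heuristic might freeze the blocks that are already correct and wait for the others. The next lemma rules this out. Let $\eta=1/(2n)$, $\beta=\eta^M$, and $\Lambda=n^{M+2}$. We define a function of the type by

$$\omega=\begin{cases}1+Q_1&\text{if }Q_1>0,\\ 1-\eta^{V+V'}&\text{if }Q_1=0.\end{cases}$$

**Lemma 5.** *Suppose that block $j$ of $x$ has a one in each half. Then*

$$E[\omega(y)-\omega(x)+\beta;\ y\in G]\le\Lambda\cdot\mathrm{Prob}(y\in G\text{ and block }j\text{ is touched}).$$

**Proof.** We call a sequence of $r$ positions *good* if it leads from $x$ to a point $y\in G$. Its *cost* is $\omega(y)-\omega(x)+\beta\le n^2$. Let $L$ be the number of good sequences that touch block $j$. We have to bound the total cost of all good sequences by $\Lambda L$.

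Fix a one in each half of block $j$. Flipping both preserves $v_j$ and raises $s$ by 2. Flipping a suitable one of them does not raise $Q_1$. We divide the good sequences that avoid block $j$ into three classes.

1. *Some block receives flips of both directions.* If a position is repeated, we take two of its occurrences. Otherwise we take two entries of opposite directions in one block. Deleting them preserves the final type and lowers $s$ by at most 2. We replace them by the two fixed positions. The new sequence is good by (G2).

2. *The sequence is not in class 1, and deleting some entry lowers the final value of $Q_1$.* We replace this entry by a fixed position that does not raise $Q_1$. The new sequence is good by (G1).

3. *All other sequences.* In each touched block $i$, the type moves in one direction, and the last flip does not raise $v_i(v_i-1)/2$. By strict convexity, all earlier flips lower it. If $Q_1(y)<Q_1(x)$, the cost is at most $\beta-1<0$. Otherwise every touched block receives a single flip between the types 0 and 1. We then call the sequence a *toggle*.

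In classes 1 and 2 the new sequence shows where the replacement happened, so these classes contain at most $n^2L$ sequences. If class 3 has no toggle, the total cost is at most $n^2(n^2+1)L\le\Lambda L$.

So assume that there is a toggle. Then $r\le M$, and there are at most $n^M$ sequences altogether. This settles the case $L\ge1$. Let $L=0$. All good sequences are then in class 3, and we must show that their total cost is not positive.

If $Q_1(x)>0$, each toggle has cost $\beta$. There is a sequence whose first flip lowers $Q_1$ and whose other flips do not raise it. It is good by (G3). The total cost is at most $n^M\beta-1<0$.

It remains to treat $Q_1(x)=0$. Let $w$ be the value of $V+V'$ at $x$. A sequence can be *padded* with pairs of equal positions in block $j$ without changing its endpoint.

The number $r$ is odd. Otherwise we could pad the empty sequence if $v(x)\ne0$. If $v(x)=0$, we could pad two flips that touch block $j$ and reach the plateau. By (G3), both contradict $L=0$.

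Next we show that some single flip lowers $w$ and leads into $G$. If $Q(x)>0$, this follows from (F5) and (G3). If $Q(x)=0$, the toggle ends at a point of $G$ where $V+V'$ is odd, and hence $Q\ge1$. So $\theta$ does not cut, and by (F1) and (F4) all points of the types $e_i$ belong to $G$. For $v(x)=0$, a padded up flip in block $j$ would contradict $L=0$. Thus $x$ is on the plateau, and the required flip exists.

Padding this flip would again contradict $L=0$, so $r=1$. There are at most $n$ good sequences, each of cost at most $\eta^w+\beta\le2\eta^w$. The one that lowers $w$ has cost at most $2\eta^w-\eta^{w-1}$. The total is at most $2n\eta^w-\eta^{w-1}=0$. □

**Theorem 2.** *Let $n=4k\lceil k^{2/3}\rceil$. Every heuristic of Scenario 2 finds the optimum of $f_n$ within $t$ steps with probability at most*

$$(t+1)\cdot2^{-n+O(n^{9/10})}.$$

*The implied constant does not depend on the heuristic.*

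**Proof.** Let $\psi$ be the potential of Lemma 2(a), with $\varepsilon=k^{-1/6}$ and $\gamma=\varepsilon^3/16$. Let $\psi_j(x)$ be its value on block $j$. We put

$$\tau=\frac\gamma{4\Lambda},\qquad\sigma=\frac{\tau\beta}2,\qquad K=\frac{2MB}\sigma,$$

$$\Phi(x)=\prod_{j=1}^M\left(1+\frac{\psi_j(x)}K\right),\qquad\Psi(x)=\Phi(x)\big(1+\tau\omega(x)\big).$$

Then $\Phi\le\Psi\le2\Phi$ and $(1+B/K)^M\le1+\sigma\le2$. In particular, the initial point has $E[\Psi]\le4$. The quantities $\varepsilon n$, $M^2\log n$, and $k/\gamma$ are all $O(k^{3/2})=O(n^{9/10})$. Hence

$$\Psi(1^n)\ge(\psi(0,0)/K)^M\ge2^{n-O(n^{9/10})}.\tag{3}$$

We show that one step from $x\ne1^n$ raises $\Psi$ by at most $2^{O(n^{9/10})}$ in expectation. It suffices to do this for fixed $r\ge1$ and $\theta$.

Let $J=\{j\mid\psi_j(x)\ge K\}$, and let $T$ be the event that $J$ is touched. We condition on the pattern. By (1), each factor of $\Phi$ is multiplied in expectation by at most $1+B/K$. For a touched block of $J$, this improves to $(1-\gamma/2)(1+B/K)$. By independence,

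$$E[\Phi(y)\mid\text{pattern}]\le\left(1+\sigma-\tfrac\gamma2\mathbf 1_T\right)\Phi(x).$$

It follows that $E[\Psi(y)\mid\text{pattern}]\le4\Phi(x)$ and that

$$E[\Psi(y)-\Psi(x)\mid\text{pattern}]\le\Phi(x)\left(\tau\big(\omega(y)-\omega(x)+\beta\big)-\tfrac\gamma2\mathbf 1_T\right).\tag{4}$$

If $|J|<2+128/\gamma$, the expected increase is at most $4\Phi(x)\le4\cdot2^M4^{k|J|}=2^{O(n^{9/10})}$.

Now let $|J|\ge2+128/\gamma$. We use the inequality of Harris (1960): a non-decreasing and a non-increasing function of independent real random variables have non-positive covariance. Given the pattern, the numbers of zeros in the blocks of $y$ are independent. The function $\Psi(y)$ is non-increasing in them, and the indicator of $y\in G$ is non-decreasing by (G2).

So (4) remains true if we also condition on $y\in G$. Every block of $J$ has $D\ge1$, and therefore a one in each half. Summing over the patterns and applying Lemma 5 to one such block gives

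$$E[\Psi(y)-\Psi(x);\ y\in G]\le\left(\tau\Lambda-\tfrac\gamma2\right)\Phi(x)\,\mathrm{Prob}(y\in G,\,T)=-\tfrac\gamma4\,\Phi(x)\,\mathrm{Prob}(y\in G,\,T).$$

If $\theta$ does not cut, this accounts for all accepted offspring. If it cuts, the other accepted offspring have type 0. By Lemma 4 they contribute at most

$$4\Phi(x)\,\mathrm{Prob}(v(y)=0)\le\frac{32}{|J|-2}\,\Phi(x)\,\mathrm{Prob}(y\in G,\,T)\le\tfrac\gamma4\,\Phi(x)\,\mathrm{Prob}(y\in G,\,T).$$

In both cases the expected increase is not positive.

The optimum is accepted whenever it is created, and we stop the process at that moment. After $t$ steps we have $E[\Psi]\le4+t\cdot2^{O(n^{9/10})}$. The theorem follows from (3) and Markov's inequality. □

Finally, we translate the two polynomials into formulas. A Horn clause has at most one positive literal. As in Droste, Jansen, and Wegener (2000), a MAXSAT instance is a sequence of clauses, and the fitness is the number of satisfied ones.

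**Corollary 1.** *Theorems 1 and 2 hold for explicit MAXSAT instances with $n$ variables and $n^{O(1)}$ Horn clauses, counted with repetition. The clauses have length at most 4 and at most 3, respectively.*

**Proof.** The functions $g_n$ and $f_n$ have degree at most 4 and 3, and their values are polynomially bounded integers. So their multilinear coefficients are polynomially bounded integers.

The clause $\overline x_1\vee\dots\vee\overline x_d$ has value $1-x_1\cdots x_d$. The $d$ clauses $\overline x_1\vee\dots\vee\overline x_{i-1}\vee x_i$, $1\le i\le d$, have total value $d-1+x_1\cdots x_d$. By repeating such clauses we realize every monomial with its coefficient, up to an additive constant. This constant affects neither scenario. □

## 6 Conclusions

Short clauses do not guarantee that mutation and selection beat random search by an exponential factor. For the elitist strategies of Scenario 1 with polynomial population sizes, Horn clauses of length 4 leave only a polynomial advantage. For threshold heuristics, Horn clauses of length 3 leave only a subexponential one, however the parameters are controlled. In both cases the exponent cannot be improved.

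The results are asymptotic, and we have not optimized the constants. Scenario 1 is narrower than the class of evolution strategies described by Droste, Jansen, and Wegener, since it excludes non-elitist and other selection schemes. It remains open whether the full exponent can be reached for those schemes or for crossover, and whether degree 3 suffices in Theorem 1.
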